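\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tol}{\mathsf{tol}}
\newcommand{\bene}{\mathsf{Bene}}
\newcommand{\neut}{\mathsf{Neut}}
\newcommand{\gmin}{\gamma_{\min}}
\newcommand{\gmax}{\gamma_{\max}}
\newcommand{\mmin}{\mu_{\min}}
\newcommand{\mmax}{\mu_{\max}}
\newcommand{\bmax}{b_{\max}}
\newcommand{\nb}[1]{|#1|_{\BB}}

\title{A Short Proof that any Generating Set\\ Evolves a Vector Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

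\begin{document}

\maketitle

\begin{abstract}
Nock and Nielsen showed that a finite-dimensional space of functions is evolvable in Valiant's model, under a Bregman loss, by mutations taken from an arbitrary generating set. We derive their theorem from two short lemmas, using only Taylor's formula, convexity and Hoeffding's inequality. The main step never looks for a good mutation. It observes that if no mutation helps much, then none hurts much, and then tests this on a step \emph{away} from the target. The proof also lowers the dependence on the evolvability horizon from quartic to quadratic, uses one mutator for all targets, and shows that this mutator never fails. The explicit version of the theorem follows from the same lemmas, after a correction to one constant which we show to be necessary.
\end{abstract}

\noindent {\bf keywords}: Evolvability, generating set, convexity, direct search.

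\section{Introduction}

When selection finds nothing to improve, why should the organism be any good? In the model of \citet{valiant}, an organism is compared with a few mutants on a random sample of conditions, and an improvement is recognised only if it reaches a tolerance. Recognised improvements cannot go on forever. The work in proving evolvability therefore lies in showing that they stop only near the target.

\citet{nn} established this for vector spaces of functions, with mutations $\pm\alpha b$ where $b$ ranges over any generating set. Accuracy $\epsilon$ is reached in $\tilde O(\Delta^4/\epsilon^2)$ generations of $\tilde O(\Delta^4/\epsilon^2)$ conditions each, where the horizon $\Delta$ measures the initial distance to the target. Their proof exhibits a beneficial mutation through a long analysis of the geometry of a basis.
\begin{center}
\fbox{\parbox{0.95\textwidth}{
\textbf{This paper} proves the same theorem, with $\Delta^2$ in place of $\Delta^4$, and replaces that analysis by the following argument. Mutations come in opposite pairs, so if none lowers the loss much, none raises it much. By convexity, no point in the convex hull of the mutants raises it much either. This hull contains a step directly away from the target, and such a step raises the loss by a definite fraction of its value. Hence the loss is small.
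}}
\end{center}

We review earlier work in $\S$\ref{sec-rel} and recall the model in $\S$\ref{sec-model}. The theorem and its whole proof are in $\S$\ref{sec-main}. Three by-products are given in $\S$\ref{sec-beyond}, and $\S$\ref{sec-disc} concludes. The Appendix treats the explicit constants of \citet{nn}; nothing in $\S$\ref{sec-main} depends on it.

\section{Related work and comparison}\label{sec-rel}

The only earlier proof of the theorem that we know is that of \citet{nn}; see Table~\ref{t-comp}. They split the gain of a mutation into a return and a premium, and bound the best return from below by a phenotype-to-genotype ratio. This requires choosing a basis, passing from its least eigenvalue to its volume, and estimating that volume by a signed sum over permutations. None of these steps is needed here. We keep their overall plan, in which each generation either makes progress or starts near the target, and their way of budgeting the errors.

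\begin{table}[t]
\begin{center}
{\small
\begin{tabular}{r|c|c}
 & \citet{nn} & here\\ \hline
Use of the generating set & eigenvalues, volume, angles & its convex hull\\
Averages estimated per mutant & return and premium & change of loss\\
Generations & $\tilde O(\Delta^4/\epsilon^2)$ & $O(\Delta^2/\epsilon^2)$\\
Conditions per generation & $\tilde O(\Delta^4/\epsilon^2)$ & $\tilde O(\Delta^2/\epsilon^2)$\\
Magnitude and tolerance depend on $\Delta$ & yes & no\\
Organism proved accurate & some $f_j$, $j\le T$ & $f_T$\\ \hline
\end{tabular}}
\end{center}
\caption{{\small The two proofs of evolvability of vector spaces.}}
\label{t-comp}
\end{table}

That plan is common in evolvability. \citet[Theorem 8]{kvw} turn a neighborhood that is known to contain a beneficial mutation into an evolution algorithm. Their result concerns Boolean functions and neighborhoods containing the current organism, and at tolerance $\Theta(\epsilon^2)$ it asks for order $\epsilon^{-4}$ conditions. \citet{feldman} evolves large-margin halfspaces by finding a variable correlated with the gradient of the loss. Real-valued targets were studied by \citet{pvaliant}.

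In optimization, the mutator is a noisy, fixed-step form of generating set search \citep{klt}, of which \citet{kr} give a particularly brief noiseless analysis. There, an unsuccessful iteration bounds the gradient through the cosine measure of the directions, and the gradient in turn bounds the loss. Our Lemma~\ref{lem-stall} is a counterpart of this known principle that works with function values alone. It also bounds the loss of every neighbor, which we need because the mutator is not allowed to stand still. Its two convexity steps, bounding a function on a polytope and then extending a segment, are borrowed from the classical proof that convex functions are locally Lipschitz \citep[see][]{rv}. Finally, the saving obtained by estimating a difference of losses on a common sample is already present in \citet{nn}, and is also used for random search by \citet{chayti}.

\section{Evolvability model}\label{sec-model}

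We use the model of \citet{nn}, written with losses, which are the negatives of their performances.

\paragraph{Representations ---} Let $g_1,\dots,g_n$ map a set $\XX$ of conditions to $\RR^d$. An organism is a vector $f\in\HH=\RR^n$, expressed on $x\in\XX$ as $f(x)=\sum_j f^jg_j(x)$. We write $\|\cdot\|$ for the Euclidean norm of both $\HH$ and $\RR^d$. The mutations form a finite set $\BB=\{b_1,\dots,b_k\}\subset\HH$, and $\bmax=\max_i\|b_i\|$.

\paragraph{Losses ---} Fix a target $t\in\HH$, a distribution $\DD$ on $\XX$ and a twice differentiable convex $\varphi:\RR^d\to\RR$, with Bregman divergence $D_\varphi(u\|w)=\varphi(u)-\varphi(w)-\langle\nabla\varphi(w),u-w\rangle$. Put
\[
\ell_x(f)=D_\varphi(f(x)\|t(x)),\qquad L(f)=\EE_{x\sim\DD}[\ell_x(f)].
\]

\paragraph{Selection by mutations ---} A \emph{permissible} mutator has a magnitude $\alpha>0$, a tolerance $\tol>0$, and neighborhoods $\NN(f)=\{f\pm\alpha b:b\in\BB\}$. On input $f$ it draws $m$ fresh independent conditions from $\DD$. With $\hat L$ the average of $\ell_x$ over this sample, it forms
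\begin{align*}
\bene(f)&=\{g\in\NN(f):\hat L(g)\le\hat L(f)-\tol\},\\
\neut(f)&=\{g\in\NN(f):|\hat L(g)-\hat L(f)|<\tol\}.
\end{align*}
It returns a random member of $\bene(f)$ if there is one, and otherwise a random member of $\neut(f)$. The law of this choice will play no role. If both sets are empty it returns $\bot$ and the run stops. One call is a \emph{generation}; successive generations produce $f_1,f_2,\dots$ from $f_0$.

\paragraph{Evolvability ---} The \emph{horizon} is $\Delta=\lceil\|t-f_0\|/\bmax\rceil$, which we take to be $1$ if $f_0=t$. The space is \emph{evolvable} if, for all $f_0,t$ and $0<\epsilon\le1$, we have $L(f_T)\le\epsilon$ with probability at least $1-\epsilon$, where $m$ and $T$ are polynomial in $1/\epsilon$, $\Delta$ and the size parameters of the problem.

\section{Evolvability of vector spaces}\label{sec-main}

\begin{definition}
The singularity-free setting (\textbf{SF}) requires that (i) $\BB$ spans $\HH$; (ii) $t$ is the only minimizer of $L$; (iii) $\Pr_{x\sim\DD}[v(x)\ne0]>0$ for every nonzero $v\in\HH$.
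\end{definition}

As in \citet{nn}, the Hessian of $\varphi$ has all its eigenvalues in an interval $[\gmin,\gmax]\subset[0,\infty)$, and mutations have bounded expression: $S=\sup_{x,i}\|b_i(x)\|^2<\infty$. Their bounds divide by $\gmin$, so we list $\gmin>0$ as a hypothesis; $\S$\ref{sec-beyond} covers $\gmin=0$. Let $\mmin$ and $\mmax$ be the extreme eigenvalues of the quadratic form $v\mapsto\EE\|v(x)\|^2$. Condition (iii) says that this form is positive definite, so $\mmin>0$. By (i),
\[
\nb{v}=\min\Big\{\textstyle\sum_i|c_i| \;:\; v=\sum_ic_ib_i\Big\}
\]
is a norm on $\HH$, whose unit ball is the convex hull of $\pm\BB$. Fix $r>0$ such that $\nb{v}\le\|v\|/r$ for all $v$. The constants in the next theorem depend only on $\gmin,\gmax,\mmin,\mmax,S,\bmax$ and $r$, and are polynomially bounded in these numbers and their inverses.

\begin{theorem}[evolvability of vector spaces]\label{th-main}
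Assume (\textbf{SF}) and $\gmin>0$. Then, with no further restriction on $\DD$, any permissible mutator evolves $\HH$, with a magnitude $\alpha=\Theta(\epsilon)$ and a tolerance $\tol=\Theta(\epsilon^2)$ that do not depend on $f_0$ or $t$, and with
\[
m=O\left(\frac{\Delta^2}{\epsilon^2}\log\frac{2k\Delta}{\epsilon}\right),\qquad T=O\left(\frac{\Delta^2}{\epsilon^2}\right).
\]
Moreover, the mutator never returns $\bot$.
\end{theorem}

Since $\Delta\ge1$, this contains the main theorem of \citet[Section 4]{nn}, which has $\Delta^4$ in both bounds.

We first record what we need about the loss. The function $u\mapsto D_\varphi(u\|t(x))$ has the same Hessian as $\varphi$, and it vanishes at $t(x)$ together with its gradient. In particular, its gradient at $u$ has norm at most $\gmax\|u-t(x)\|$. So $L$ is convex, $L(t)=0$, and Taylor's formula gives, for all $f,v\in\HH$,
\begin{gather}
\tfrac12\gmin\|f(x)-t(x)\|^2\le\ell_x(f)\le\tfrac12\gmax\|f(x)-t(x)\|^2,\label{e0}\\
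|\ell_x(f+v)-\ell_x(f)|\le\gmax\|v(x)\|\,\big(\|f(x)-t(x)\|+\|v(x)\|\big),\label{e1}\\
\ell_x(f+v)+\ell_x(f-v)-2\ell_x(f)\le\gmax\|v(x)\|^2.\label{e2}
\end{gather}
Put
\[
\beta=\gmax S,\qquad V=\gmax\max_i\EE\|b_i(x)\|^2\le\beta,\qquad \kappa=\frac{2}{\gmin\mmin r^2}.
\]
The expectation of (\ref{e0}) yields
\begin{equation}\label{e-size}
\nb{f-t}^2\le\kappa L(f),\qquad L(f_0)\le\tfrac12\gmax\mmax\bmax^2\Delta^2.
\end{equation}

The proof has two arguments. The first says that an organism with no good mutation is nearly optimal, and that its neighbors are too.

\begin{lemma}\label{lem-stall}
Let $\theta\ge0$ and $\eta=\theta/\alpha+\alpha V$. If $L(g)\ge L(f)-\theta$ for all $g\in\NN(f)$, then
\[
L(g)\le L(f)+\alpha\eta\quad\text{for all }g\in\NN(f),\qquad\text{and}\qquad L(f)\le\eta\,\nb{f-t}.
\]
\end{lemma}
\begin{proof}
If $f+v$ is a neighbor of $f$, so is $f-v$. The expectation of (\ref{e2}) then gives
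\[
L(f+v)\le 2L(f)-L(f-v)+\alpha^2V\le L(f)+\alpha\eta.
\]
By convexity, this bound extends to the convex hull of $\NN(f)$, which is $\{g:\nb{g-f}\le\alpha\}$. We may assume $f\ne t$. The hull contains $g=f+s(f-t)$ for $s=\alpha/\nb{f-t}$. Since $f=(g+st)/(1+s)$ and $L(t)=0$, convexity gives
\[
(1+s)L(f)\le L(g)\le L(f)+\alpha\eta.
\]
Hence $L(f)\le\alpha\eta/s=\eta\,\nb{f-t}$.
\end{proof}

The second argument accounts for sampling. Define
\[
\KK=\big\{f:L(f)\le\max\{\epsilon,L(f_0)\}\big\},\qquad R=\sup_{f\in\KK}\nb{f-t},
\]
and let $M$ be any bound on $|\ell_x(g)-\ell_x(f)|/\alpha$ over $x\in\XX$, $f\in\KK$ and $g\in\NN(f)$. Since $\|v(x)\|\le\sqrt S\,\nb{v}$, inequality (\ref{e1}) allows $M=\beta(R+\alpha)$.

\begin{lemma}\label{lem-run}
Let $0<\tau<\tol/\alpha$, and put $\delta=\tol-\alpha\tau$ and $\eta=\tau+\alpha V+\tol/\alpha$. Suppose that
\begin{equation}\label{e-cond}
\min\{R\eta,\kappa\eta^2\}+\alpha\eta\le\epsilon,\qquad m\ge\frac{2M^2}{\tau^2}\ln\frac{4kT}{\epsilon}.
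\end{equation}
Then, with probability at least $1-\epsilon$, every generation performed up to time $T$ either
\begin{itemize}
\item[(a)] returns a mutant that lowers $L$ by at least $\delta$, or
\item[(b)] starts from an organism which, like all its neighbors, has loss at most $\epsilon$.
\end{itemize}
\end{lemma}
\begin{proof}
Call a generation with input $f$ \emph{accurate} if $\hat L(g)-\hat L(f)$ is within $\alpha\tau$ of $L(g)-L(f)$ for every $g\in\NN(f)$. Consider an accurate generation with input $f\in\KK$. If $\bene(f)\ne\emptyset$, then (a) holds. Otherwise Lemma~\ref{lem-stall} applies with $\theta=\tol+\alpha\tau$. It gives $L(f)\le\eta\,\nb{f-t}$, so $L(f)\le R\eta$ and, by (\ref{e-size}), $L(f)\le\kappa\eta^2$. It also bounds the loss of every neighbor by $L(f)+\alpha\eta$, so (b) holds. In both cases the next organism, if any, lies in $\KK$.

As $f_0\in\KK$, the first inaccurate generation must have its input in $\KK$. By the inequality of \citet{hoeffding}, an average of $m$ i.i.d.\ variables in $[-M,M]$ differs from its mean by more than $\tau$ with probability at most $2e^{-m\tau^2/(2M^2)}$. The sample is fresh and there are at most $2k$ neighbors. So, conditionally on the past, a generation with input in $\KK$ is inaccurate with probability at most $4ke^{-m\tau^2/(2M^2)}\le\epsilon/T$. Summing over the $T$ possible times of a first inaccurate generation completes the proof.
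\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-main}]
Let $c=(16\kappa\beta^2+4\beta)^{-1/2}$. Take any $0<\alpha\le c\sqrt\epsilon$ and set
\[
\tol=2\beta\alpha^2,\qquad\tau=\beta\alpha.
\]
Averaging (\ref{e2}) over the sample shows that one of $f\pm\alpha b_1$ has empirical loss at most $\hat L(f)+\beta\alpha^2/2<\hat L(f)+\tol$. This mutant is beneficial or neutral, so $\bot$ is never returned.

We have $\delta=\beta\alpha^2$ and $\eta\le4\beta\alpha$, so $\kappa\eta^2+\alpha\eta\le\alpha^2/c^2\le\epsilon$. By (\ref{e-size}), the number $\Lambda=\max\{1,\frac12\gmax\mmax\bmax^2\Delta^2\}=O(\Delta^2)$ bounds $L$ on $\KK$, and $R\le\sqrt{\kappa\Lambda}$. Thus (\ref{e-cond}) holds for
\begin{equation}\label{e-final}
T=\left\lceil\frac{\Lambda}{\beta\alpha^2}\right\rceil,\qquad
m=\left\lceil2\Big(1+\frac{\sqrt{\kappa\Lambda}}{\alpha}\Big)^2\ln\frac{4kT}{\epsilon}\right\rceil.
\end{equation}
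By Lemma~\ref{lem-run}, with probability at least $1-\epsilon$ we have $L(f_{j+1})\le\max\{\epsilon,L(f_j)-\delta\}$ for all $j<T$. Then $L(f_T)\le\max\{\epsilon,\Lambda-T\delta\}=\epsilon$. The choice $\alpha=c\epsilon$ gives the stated bounds.
\end{proof}

\section{Beyond the theorem: stability, larger mutations, flat generators}\label{sec-beyond}

\paragraph{Stability ---} Replace $T$ by $T+N$ inside the logarithm of (\ref{e-final}), and apply Lemma~\ref{lem-run} to $T+N$ generations. With probability at least $1-\epsilon$, all of $f_T,\dots,f_{T+N}$ then have loss at most $\epsilon$. This is the stability property of \citet[Section 6]{nn}, obtained without changing $\alpha$ or $\tol$.

\paragraph{Larger mutations ---} The proof also allows $\alpha=c\sqrt\epsilon$. Then (\ref{e-final}) gives $T=O(\Delta^2/\epsilon)$ and $m=O((\Delta^2/\epsilon)\log(2k\Delta/\epsilon))$.

\paragraph{Flat generators ---} \citet{nn} present $\gmin>0$ as a consequence of (ii), but $\varphi(u)=\sqrt{1+u^2}$ is strictly convex and has $\gmin=0$. Their bounds are then infinite. Our two lemmas remain valid with $\kappa=\infty$, and they give a bound under (\textbf{SF}) alone.

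Indeed, by (ii) the continuous function $L$ has a minimum $a>0$ on the sphere $\nb{f-t}=1$, and convexity gives $L(f)\ge a\nb{f-t}$ outside this sphere. So some finite $\rho\ge1$ bounds $R$ for all $\epsilon\le1$. Take $\alpha=\epsilon/(8\rho\max\{1,\beta\})$, with $\tol=2\beta\alpha^2$ and $\tau=\beta\alpha$ as before. Then $(R+\alpha)\eta\le8\rho\beta\alpha\le\epsilon$, and $L(f_0)\le\beta\rho^2/2$ by (\ref{e0}). Lemma~\ref{lem-run} now gives $L(f_T)\le\epsilon$ with probability at least $1-\epsilon$, for $T=O(\rho^4/\epsilon^2)$ and $m=O((\rho^4/\epsilon^2)\log(2k\rho/\epsilon))$. The radius $\rho$ has taken the place of the horizon.

\section{Discussion and conclusion}\label{sec-disc}

\noindent\textbf{Why the proof is short ---} The second-difference bound (\ref{e2}) does three jobs. It certifies an organism that has no beneficial mutation, it limits the damage of the move that this organism is forced to make, and it excludes $\bot$. The generating property enters only through the fact that the convex hull of $\pm\BB$ is the unit ball of a norm.

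\medskip
\noindent\textbf{Scope ---} As in \citet{nn}, ``distribution-free'' means that every $\DD$ satisfying (\textbf{SF}) is allowed, while the tuning depends on bounds for $\mmin$ and $\mmax$. We have not revisited their separate results on agnostic evolution, drift and the efficient frontier.

\medskip
\noindent\textbf{Quality of the generating set ---} Our constants depend on $\BB$ through $r$, whereas theirs use the least angle between two basis vectors. This change cannot be avoided. Appendix~\ref{app-counter} shows that their explicit statement is false with the angle-based constant, and Appendix~\ref{app-complete} proves it once that constant is corrected.

\appendix

\section{Complete statement, with the constants of Nock and Nielsen}\label{app-complete}

The Appendix of \citet{nn} restates their theorem for a family of explicit tunings. We show that Lemma~\ref{lem-run} covers the whole family. Some of these tunings allow $\bot$ near the target, so success here means reaching loss at most $\epsilon$ by time $T$. This is the sense in which they prove the theorem (see their Section 6).

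Let $\BB^*\subseteq\BB$ be a basis, and let $\sigma$ be the least singular value of the matrix with columns $\BB^*$. Let $S_*$ be the larger of $S$ and $\sup_x\sum_{b\in\BB^*}\|b(x)\|^2$; under their conventions it is the latter. Let $\overline B$ be any number such that
\begin{equation}\label{e-B}
0<\overline B\le\sqrt e\,\sigma/\bmax.
\end{equation}
They define $\overline B$ from the lengths and angles of $\BB^*$, and their proof asserts (\ref{e-B}) for that value. Whenever this assertion is true, their value may be used below. In all cases one may take $\overline B=\sqrt e\,\sigma/\bmax$. Put
\[
\chi=\frac{\gmax\mmax}{\gmin\mmin},\qquad W=\frac{\sqrt{e\chi}\,\Delta}{\overline B},\qquad U=2\sqrt n\,\frac{\gmax}{\gmin}\,W,\qquad V_1=\max\{1,V\}.
\]
Here $U$ and $V$ are their parameters of the same names.

\begin{theorem}[complete statement]\label{th-complete}
Assume (\textbf{SF}) and $\gmin>0$. Let $z_\tau,z_\alpha,z_\tol>0$ be constants with $z_\tol>z_\tau z_\alpha$ and $z_\tau+z_\alpha+z_\tol/z_\alpha\le1$. A permissible mutator with
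\[
\alpha=\frac{z_\alpha\epsilon}{UV_1},\qquad\tol=\frac{z_\tol\epsilon^2}{U^2V_1}
\]
reaches loss at most $\epsilon$ within $T$ generations with probability at least $1-\epsilon$, where
\begin{align*}
T&=\left\lceil\frac{\gmax\mmax\bmax^2U^2V_1}{2(z_\tol-z_\tau z_\alpha)}\cdot\frac{\Delta^2}{\epsilon^2}\right\rceil=O\left(\frac{\Delta^4}{\epsilon^2}\right),\\
m&=O\left(n\cdot\frac{\gmax^6\mmax^2S_*^2}{\gmin^4\mmin^2\overline B^4}\cdot\frac{\Delta^4}{\epsilon^2}\log\frac{4kT}{\epsilon}\right).
\end{align*}
\end{theorem}
\begin{proof}
We may assume $L(f_0)>\epsilon$. For $f\in\KK$, (\ref{e0}) and (\ref{e-size}) give $\|f-t\|\le\sqrt\chi\,\bmax\Delta$. By (\ref{e-B}), the coordinate vector of $f-t$ in $\BB^*$ has Euclidean norm at most $W$. Also $W\ge1$, because $\sigma\le\bmax$. The Cauchy--Schwarz inequality gives
\[
R\le\sqrt n\,W\le U/2,\qquad\|f(x)-t(x)\|\le W\sqrt{S_*}.
\]
Since $\alpha\le1/U\le1$, we get $R+\alpha\le U$, and (\ref{e1}) allows $M=2\gmax S_*W$.

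Take $\tau=z_\tau\epsilon/U$. Then $\eta\le(z_\tau+z_\alpha+z_\tol/z_\alpha)\epsilon/U\le\epsilon/U$, so $(R+\alpha)\eta\le\epsilon$. Moreover $\delta=(z_\tol-z_\tau z_\alpha)\epsilon^2/(U^2V_1)>0$, and $T\delta\ge L(f_0)$. Lemma~\ref{lem-run} applies with $m=\lceil2(M/\tau)^2\ln(4kT/\epsilon)\rceil$, which has the stated order. Either case (b) occurs at some generation, or case (a) occurs $T$ times and $L(f_T)\le0$.
\end{proof}

\paragraph{Remark ---} The factor $n$ in $m$ also arises in the original derivation, through $1/\tau^2$, and is absorbed there in the $O(\cdot)$. It can in fact be removed. We have $S_*\ge\EE\sum_{b\in\BB^*}\|b(x)\|^2\ge n\mmin\sigma^2$, so
\[
\epsilon<L(f_0)\le\tfrac12\gmin\mmin\sigma^2W^2\le\gmin S_*W^2/(2n).
\]
Hence $\tau\le M/n$, and $\EE\|f(x)-t(x)\|^2\le S_*W^2/n$ on $\KK$. As $\alpha^2\le W^2/n$, inequality (\ref{e1}) shows that $Z=(\ell_x(g)-\ell_x(f))/\alpha$ satisfies $\EE Z^2\le M^2/n$. For i.i.d.\ variables with $|Z|\le M$, Bernstein's inequality \citep[Chapter 2]{blm} bounds the probability that their average deviates from its mean by more than $\tau$ by
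\[
2\exp\left(-\frac{m\tau^2}{2\EE Z^2+4M\tau/3}\right)\le2\exp\left(-\frac{mn\tau^2}{4M^2}\right).
\]
With this in place of Hoeffding's inequality, $m=\lceil4M^2(n\tau^2)^{-1}\ln(4kT/\epsilon)\rceil$ suffices.

\section{Pairwise angles are not enough}\label{app-counter}

When $\BB$ is a basis of unit vectors, the value used by \citet{nn} is $\overline B=(1-\cos\vartheta)^{n-1}$, where $\vartheta$ is the least angle between two of the lines spanned by these vectors. But vectors can be pairwise far from collinear and yet almost coplanar. Then (\ref{e-B}) fails, and so does the conclusion of Theorem~\ref{th-complete}.

Let $\XX$ be a single point and $n=d=3$. Let $g_1,g_2,g_3$ be the standard basis and $\varphi=\frac12\|\cdot\|^2$, so that $L(f)=\frac12\|f-t\|^2$. With $\xi=10^{-3}$, take
\[
b_i=\Big(\sqrt{1-\xi^2}\cos\tfrac{2\pi i}{3},\ \sqrt{1-\xi^2}\sin\tfrac{2\pi i}{3},\ \xi\Big)\quad(i=1,2,3),\qquad f_0=0,\qquad t=(0,0,1).
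\]
Then (\textbf{SF}) holds, and $\gmin=\gmax=\mmin=\mmax=V=\Delta=1$. For $i\ne j$ we have $|\langle b_i,b_j\rangle|=(1-3\xi^2)/2\le1/2$. The angle-based value is therefore $\overline B\ge1/4$, which gives $U\le8\sqrt{3e}<23$.

Choose $\epsilon=1/4$ and the admissible triple $(z_\tau,z_\alpha,z_\tol)=(1/16,1/2,1/16)$. Then $\alpha=1/(8U)>4\xi$ and $\tol=\alpha^2/4$. Every neighbor $g$ of $f_0$ satisfies
\[
\hat L(g)-\hat L(f_0)\ge\alpha^2/2-\alpha\xi>\tol.
\]
Whatever $m$ is, the first generation returns $\bot$, although $L(f_0)=1/2>\epsilon$.

Nor can this be repaired by another tuning that ignores $\xi$. Each generation changes the third coordinate by only $\alpha\xi$, so reaching loss $1/4$ takes at least $(1-1/\sqrt2)/(\alpha\xi)$ generations. This is unbounded as $\xi\to0$, while the angle-based $\overline B$ stays at least $1/4$.

\end{document}
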